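\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tL}{\widetilde{L}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Dominant Wirings for Distributed Consensus over Cluster Networks: A Spectral Detachment Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The aggregate graph of a cluster network records how many links join each pair of clusters, but not which nodes they join. We call this remaining choice the wiring, and ask whether one wiring can be nearly best for all states at once. Under an explicit condition on each cluster, we show that there is a wiring whose Laplacian dominates a constant multiple of the Laplacian of every other wiring. The constant does not depend on the number or the sizes of the clusters. No separation of time scales is needed: the clusters may be paths, or have no internal links at all. A converse shows that the threshold in the condition is nearly exact. As consequences, we determine the best consensus rate up to a constant and obtain a spectral counterpart of Nash-Williams' theorem on connected detachments. We also give an explicit fraction of the aggregate eigenvalues that one wiring retains in all slow modes, and prove that it is asymptotically sharp.
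\end{abstract}

\section{Introduction}

When the clusters of a network are dense and the links between them are few, consensus takes place in two stages. Each cluster first agrees internally, and the clusters then behave as the nodes of an aggregate graph \cite{chow,biyik,martin}. Dutta, Boker and Doan \cite{dbd} study this regime with a composite Lyapunov function and give an exponential rate in terms of the aggregate graph and the largest cluster size. Their hypothesis forces the algebraic connectivity of every cluster to be at least twice the number of links leaving any cluster.

Their rate does not depend on the \emph{wiring}, that is, on which node carries which external link. Their proof also discards the term through which the external links damp disagreement inside the clusters. For dense clusters little is lost. For sparse clusters, two wirings of the same aggregate graph can have very different rates. This suggests a question. Can the discarded term, under a good wiring, do the work of the density hypothesis? More strongly, is there one wiring that dissipates disagreement nearly as fast as any other, in every state?

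Earlier results do not answer this. Decomposition bounds for Markov chains \cite{jstv} and the classical bounds for replacement products \cite{rvw} hold for all wirings, so they vanish with the spectral gap of the clusters. Cohen, Cohen and Maor \cite{ccm} obtain tight second-eigenvalue bounds for replacement products from the whole spectrum of a vertex-transitive cluster, but the regular aggregate graph that attains their bound is chosen, not given. Hall, Puder and Sawin \cite{hps} find good wirings of a given graph when adjacent clusters are joined by perfect matchings. Links between clusters have also been designed under weak coupling \cite{yi} and for two complete clusters \cite{bip}. Finally, when clusters have no internal links, a wiring is a \emph{detachment} of the aggregate graph. Nash-Williams \cite{nw} characterized when connected detachments exist, without a bound on the spectral gap.

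\textbf{Main contributions}. Theorem~\ref{thm:main} gives a wiring that dominates all others, up to a constant, in the positive semidefinite order. The aggregate graph may be irregular, the clusters may all differ, and the number of external links at each node is prescribed exactly. The hypothesis asks that, at each cluster, the mean effective resistance of the links plus twice the effective number of pieces per link be less than one. Theorem~\ref{thm:converse} is a converse with nearly the same threshold. Theorems~\ref{thm:slow} and~\ref{thm:cube} find the sharp constant for the slow modes when the resistances are small.

\textbf{Technical Approach}. We write a wiring as one permutation per cluster and eliminate the slow variable by completing a square. What remains is a quadratic form whose resolvent has block traces that depend only on effective resistances. We then select the permutations by the interlacing and barrier methods of Marcus, Spielman and Srivastava \cite{mss2,mss4,mssf}. This needs a multivariate root bound for their finite free convolution. Leake and Ryder \cite{lr} disproved the most natural such bound. We prove a version for operators that act on one variable at a time, at the cost of one dimension per cluster. A related estimate for repeated rank-one updates appears in \cite{cl}, and \cite{lr} reports an unpublished multivariate bound of Br\"and\'en and Marcus, which we have not seen.

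\textbf{Novelty}. To our knowledge, neither the existence of a dominant wiring nor its threshold has been studied. Kadison--Singer type theorems \cite{mss2} compare a sum of independent, individually small, rank-one matrices with its mean. Here the links are dependent, and they need not be small, since a node may have only a few. Our results are existence statements; we do not give an efficient algorithm.

\section{Problem Formulation}

There are $N$ nodes, divided into $r\ge2$ clusters $C_1,\dots,C_r$ of sizes $N_\alpha\le N_{\max}$. The following data are fixed.
\begin{itemize}
\item Each cluster has an undirected internal graph $G_\alpha$ with nonnegative weights and Laplacian $L_\alpha$. We put $L^I=\diag(L_1,\dots,L_r)$.
\item The aggregate graph $\tG$ is a loopless multigraph on $\{1,\dots,r\}$ with $M$ links of unit weight, degrees $m_\alpha$ and Laplacian $\tL$.
\item Each node $i$ has an integer external degree $d_i\ge0$, with $\sum_{i\in C_\alpha}d_i=m_\alpha$. We put $\Delta=\diag(d_i)$, with blocks $\Delta_\alpha$.
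\end{itemize}
A node with $d_i>0$ is a \emph{gateway}, and $k_\alpha$ is the number of gateways in $C_\alpha$. The next assumption is in force throughout. Without it the network cannot be connected.

\begin{assump}
$\tG$ is connected, and every component of every $G_\alpha$ contains a gateway.
\end{assump}

A \emph{wiring} attaches each of the $m_\alpha$ link ends at $\alpha$ to a node of $C_\alpha$, so that node $i$ receives $d_i$ ends. Parallel links count with multiplicity; none arise if $\tG$ is simple. A wiring determines an external Laplacian $L^E$ and the consensus dynamics
\[
\dot x=-Lx,\qquad L=L^I+L^E .
\]
Let $\sigma_1(L)\le\sigma_2(L)\le\cdots$ be the eigenvalues of $L$, and let $\bar x$ be the average of the states. Then $\frac{d}{dt}\|x-\bar x\one\|^2=-2x^TLx$, and the convergence rate is $\sigma_2(L)$.

We call a wiring with Laplacian $L$ \emph{$c$-dominant} if $L\succeq cL'$ for the Laplacian $L'$ of every wiring. Such a wiring is within a factor $c$ of optimal simultaneously for every eigenvalue, every cut and every effective conductance. Our problem is to decide when $c$ can be taken independent of the size of the network.

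\section{Modeling of the Cluster Network}

\subsection{Wirings as permutations}

Index the coordinates of $\R^{2M}=\bigoplus_\alpha\R^{m_\alpha}$ by the link ends. Let $B\in\R^{M\times2M}$ take the difference between the two ends of each link, so that $BB^T=2I$. Fix a reference wiring, and let $S\in\R^{2M\times N}$ give each end the state of its node, so that $S^TS=\Delta$. The wirings correspond to the matrices $\pi S$, where $\pi=\bigoplus_\alpha\pi_\alpha$ permutes the ends within each cluster, and
\[
x^TL^Ex=\|B\pi Sx\|^2 .
\]
We write $\bar L^E$ and $\bar L=L^I+\bar L^E$ for the means of $L^E$ and $L$ over a uniformly random $\pi$.

\subsection{Slow and fast variables}

As in \cite{dbd}, let $U=\diag(\one_{N_1},\dots,\one_{N_r})$ and $P=U^TU$. We depart from \cite{dbd} by weighting the cluster averages with the external degrees:
\[
y_\alpha=\frac1{m_\alpha}\sum_{i\in C_\alpha}d_ix_i,\qquad e=x-Uy,\qquad f=Se .
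\]
Let $F_\alpha\subset\R^{2M}$ be the space of vectors that are supported on the ends at $\alpha$ and sum to zero, and let $E_\alpha$ be the orthogonal projection onto it. The block $f_\alpha$ of $f$ lies in $F_\alpha$. Since $\pi SU=SU$,
\begin{equation}\label{eq:split}
x^TL^Ex=\|BSUy+B\pi f\|^2,\qquad \|BSUy\|^2=y^T\tL y,\qquad \|f\|^2=e^T\Delta e .
\end{equation}
Also $x^TL^Ix=e^TL^Ie$. The first lemma reduces dominance to a comparison with $\bar L$.

\begin{lem}\label{lem:mean}
We have $x^T\bar L^Ex=y^T\tL y+e^T\Delta e$. Every wiring satisfies $L\preceq3\bar L$, and every $c$-dominant wiring satisfies $L\succeq c\bar L$.
\end{lem}

\begin{proof}
The two ends of a link lie in different clusters, so their states are independent. An end at $\alpha$ has mean $y_\alpha$ and variance $\|f_\alpha\|^2/m_\alpha$. Summing over the links gives the formula. By \eqref{eq:split},
\[
x^TL^Ex\le\big((y^T\tL y)^{1/2}+\sqrt2\|f\|\big)^2\le3x^T\bar L^Ex .
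\]
The last claim follows by averaging $L\succeq cL'$ over $L'$.
\end{proof}

Let $0=\mu_1<\mu_2\le\dots\le\mu_r$ be the eigenvalues of the aggregate system $P^{-1}\tL$. Let
\[
\gamma=\min_\alpha\sigma_1(L_\alpha+\Delta_\alpha)>0
\]
be the slowest rate at which one cluster relaxes when all other states are held fixed. These numbers do not depend on the wiring.

\begin{lem}\label{lem:rate}
Every wiring satisfies $\sigma_j(L)\le\mu_j$ for $j\le r$, and $\sigma_2(L)\le\gamma N/(N-N_{\max})$. If $a,b>0$ and $x^TLx\ge a\,y^T\tL y+b\,e^T(L^I+\Delta)e$ for all $x$, then
\[
\frac1{\sigma_j(L)}\le\frac1{a\mu_j}+\frac1{b\gamma},\qquad 2\le j\le r .
\]
\end{lem}

\begin{proof}
The first bound follows from $U^TLU=\tL$ and the min--max principle. A vector $x$ supported on $C_\alpha$ has $x^TLx=x^T(L^I+\Delta)x$ and $\|x-\bar x\one\|^2\ge(1-N_\alpha/N)\|x\|^2$, which gives the second bound.

For the last one, require $y$ to be $P$-orthogonal to the first $j-1$ eigenvectors of $P^{-1}\tL$. This imposes $j-1$ linear conditions on $x$, under which
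\[
\|x\|\le\|Uy\|+\|e\|\le(y^T\tL y/\mu_j)^{1/2}+(e^T(L^I+\Delta)e/\gamma)^{1/2}.
\]
Now apply the Cauchy--Schwarz inequality and the min--max principle.
\end{proof}

\subsection{Two parameters of a cluster}

The first parameter depends only on $\tG$. Let $\Pi$ be the orthogonal projection of $\R^M$ onto the range of the incidence matrix $BSU$ of $\tG$. Its diagonal entry $R_\ell$ is the effective resistance in $\tG$ between the ends of the link $\ell$. Put
\[
\rho_\alpha=\frac1{m_\alpha}\sum_{\ell\text{ at }\alpha}R_\ell\in(0,1].
\]
Since $\tr\Pi=r-1$, we have Foster's identity
\begin{equation}\label{eq:foster}
\sum_\alpha m_\alpha\rho_\alpha=2(r-1).
\end{equation}
Thus $\rho_\alpha<2/m$ if $\tG$ is vertex-transitive of degree $m$. Also $\rho_\alpha\le1/p$ if all links have multiplicity at least $p$. In particular, a small $\rho_\alpha$ does not require $\tG$ to be an expander.

The second parameter depends only on $G_\alpha$ and $\Delta_\alpha$. Let $\widehat L_\alpha$ be the Schur complement (Kron reduction) of $L_\alpha$ onto the gateways. Let $0=\nu_{\alpha,1}\le\dots\le\nu_{\alpha,k_\alpha}$ be the eigenvalues of the problem $\widehat L_\alpha u=\nu\diag(d_i)u$, and set $\nu_{\alpha,2}=\infty$ if $k_\alpha=1$. For $w>0$ put
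\[
q_\alpha(w)=\sum_{j=1}^{k_\alpha}\frac{w}{w+\nu_{\alpha,j}}
=w\tr\big[\Delta_\alpha(L_\alpha+w\Delta_\alpha)^{-1}\big].
\]
This is the effective number of pieces of the cluster at scale $w$. It is nondecreasing, lies in $[1,k_\alpha]$, and tends to the number of components of $G_\alpha$ as $w\to0$.

As $x$ varies, $f_\alpha$ ranges over a subspace $Y_\alpha\subset F_\alpha$ of dimension $k_\alpha-1$. The form $\widehat L_\alpha$ induces a symmetric operator $\Lambda_\alpha$ on $Y_\alpha$ with eigenvalues $\nu_{\alpha,2},\dots,\nu_{\alpha,k_\alpha}$, and
\begin{equation}\label{eq:kron}
x^TL^Ix\ge\sum_\alpha f_\alpha^T\Lambda_\alpha f_\alpha .
\end{equation}
Equality holds for a suitable choice of the states of the nodes that are not gateways.

\section{Main Results}

We start with two lemmas, which are proved in the Appendix. The first is a statement about matrices, and the second applies it to the network.

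\begin{lem}\label{lem:matrix}
Let $A\succ0$ act on $\R^{2M}$, and let $\mathcal A$ be a set of clusters with $m_\alpha\ge2$. For $\alpha\in\mathcal A$, let $X_\alpha$ be a symmetric matrix that is positive definite on $F_\alpha$ and zero on $F_\alpha^\perp$. Suppose that
\[
\tr(E_\alpha A^{-1})\le\phi_\alpha,\qquad \tr\big((X_\alpha|_{F_\alpha})^{-1}\big)\le\phi_\alpha .
\]
Then some $\pi$ satisfies
\[
A+\sum_{\alpha\in\mathcal A}\pi X_\alpha\pi^T\succeq\sum_{\alpha\in\mathcal A}\frac{m_\alpha-2}{\phi_\alpha}E_\alpha .
\]
\end{lem}

\begin{lem}\label{lem:key}
Let $0<\eta<\omega<1$ and $0<\xi\le1$, and put $\chi_\alpha=\omega+\rho_\alpha\frac{\omega(1-\omega)}{\omega-\eta}$. Suppose that each cluster satisfies
\begin{equation}\label{eq:keycond}
\nu_{\alpha,2}\ge\frac{3\omega}{1-\omega}\qquad\text{or}\qquad
\chi_\alpha+\frac2{m_\alpha}q_\alpha\Big(\frac{2\omega}{1+\omega}\Big)\le1-\xi .
\end{equation}
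Then some wiring satisfies $x^TLx\ge\eta\,y^T\tL y+\omega\xi\,e^T\Delta e$ for all $x$.
\end{lem}

\subsection{Existence of a dominant wiring}

\begin{assump}\label{as:main}
There are numbers $0<w\le\eps\le1$ such that each cluster satisfies
\[
\text{(a)}\ \ \nu_{\alpha,2}\ge3w\qquad\text{or}\qquad
\text{(b)}\ \ \rho_\alpha+\frac{2q_\alpha(w)}{m_\alpha}\le1-\eps .
\]
\end{assump}

\begin{remark}
Alternative (a) is a density condition of the usual kind, because $\nu_{\alpha,2}\ge\sigma_2(L_\alpha)/\max_id_i$. The hypothesis of \cite{dbd} gives $\nu_{\alpha,2}\ge2$, so it implies Assumption~\ref{as:main} with $\eps=1$ and $w=2/3$. Alternative (b) is the new one. It places no condition on $\sigma_2(L_\alpha)$, and it allows nearly $(1-\rho_\alpha)m_\alpha/2$ components.
\end{remark}

\begin{thm}\label{thm:main}
Under Assumption~\ref{as:main}, there is a wiring with $L\succeq\frac{\eps w}5\bar L$. This wiring is $(\eps w/15)$-dominant, and
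\begin{equation}\label{eq:rate}
\|x(t)-\bar x\one\|\le\exp\Big(-\frac{\eps w}{10}\min\{\mu_2,\gamma\}\,t\Big)\|x(0)-\bar x\one\| .
\end{equation}
\end{thm}

\begin{remark}
If $N_{\max}\le N/2$, then no wiring has a rate above $2\min\{\mu_2,\gamma\}$, by Lemma~\ref{lem:rate}. So the aggregate graph and the individual clusters are, up to a constant, the only obstacles to fast consensus.
\end{remark}

\begin{proof}
Multiply all internal weights by $\eps/w$, and apply Lemma~\ref{lem:key} to the scaled network with $\omega=\xi=\eps/2$ and $\eta=\omega^2$. Then $\chi_\alpha=\rho_\alpha+\eps/2$.

In case (a), the scaled value of $\nu_{\alpha,2}$ is at least $3\eps\ge3\omega/(1-\omega)$. In case (b), we use $2\omega/(1+\omega)\le\eps$ and the fact that the scaled function $q_\alpha$ takes the value $q_\alpha(w)$ at $\eps$. So \eqref{eq:keycond} holds in both cases. By Lemma~\ref{lem:mean}, some wiring has $L^E+(\eps/w)L^I\succeq(\eps^2/4)\bar L^E$. Hence
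\[
\bar L\preceq\frac4{\eps^2}L^E+\Big(1+\frac4{\eps w}\Big)L^I\preceq\frac5{\eps w}L .
\]
Lemma~\ref{lem:mean} now gives dominance, and Lemma~\ref{lem:rate} with $a=b=\eps w/5$ gives \eqref{eq:rate}.
\end{proof}

\begin{cor}\label{cor:abs}
A $c$-dominant wiring exists, with an absolute constant $c>0$, whenever each cluster is of one of two types:
\begin{enumerate}
\item $\rho_\alpha\le1/4$, the gateways carry at least three links on average, and $G_\alpha$ is arbitrary;
\item $\rho_\alpha\le1/2$, every node is a gateway, and $G_\alpha$ is any connected graph with unit weights.
\end{enumerate}
\end{cor}

\begin{proof}
We verify Assumption~\ref{as:main} with $\eps=1/12$ and $w=1/256$. For the first type, (b) follows from $q_\alpha\le k_\alpha\le m_\alpha/3$.

For the second type, let $u\in\R^{N_\alpha}$. If $m_\alpha\le15$, the $\Delta_\alpha$-weighted sum of squared deviations of $u$ from its weighted mean is at most $\frac{15}4(\max u-\min u)^2\le53\,u^TL_\alpha u$. So (a) holds.

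If $m_\alpha\ge16$, each node $i$ lies in a connected set of at most $16$ nodes with total external degree at least $16$. Some node $j$ of this set has $u_j^2\le u^T\Delta_\alpha u/16$, and $(u_i-u_j)^2\le15\,u^TL_\alpha u$. Therefore $u_i^2\le31\,u^T(L_\alpha+w\Delta_\alpha)u$. The diagonal entries of $(L_\alpha+w\Delta_\alpha)^{-1}$ are thus at most $31$. So $q_\alpha(w)\le m_\alpha/8$, and (b) holds.
\end{proof}

Clusters without internal links give a statement about graphs alone.

\begin{cor}[Spectral detachment]\label{cor:det}
Let $\lambda$ be the spectral gap of the normalized Laplacian of $\tG$, and let $0<\eps\le1$. Suppose that each vertex $\alpha$ is to be split into $k_\alpha$ vertices with prescribed positive degrees summing to $m_\alpha$, and that $\rho_\alpha+2k_\alpha/m_\alpha\le1-\eps$ whenever $k_\alpha\ge2$. Then the links can be shared among the new vertices so that the normalized spectral gap is at least $\eps^2\min\{\lambda,1\}/5$.
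\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} with $L^I=0$ and $w=\eps$. If $\one^T\Delta x=0$, then $\sum m_\alpha y_\alpha=0$. Since $x^T\Delta x=\sum m_\alpha y_\alpha^2+e^T\Delta e$, Lemma~\ref{lem:mean} gives $x^T\bar Lx\ge\min\{\lambda,1\}\,x^T\Delta x$.
\end{proof}

For instance, every connected vertex-transitive graph of degree $3k\ge9$ can be split into a cubic graph, with no link added or reweighted, whose normalized gap is at least $\min\{\lambda,1\}/405$.

\subsection{The threshold}

\begin{thm}\label{thm:converse}
Let $w,\eps>0$, and suppose that
\[
\sum_\alpha\frac{m_\alpha}{2M}\Big(\rho_\alpha+\frac{2(q_\alpha(w)-1)}{m_\alpha}\Big)\ge1+\eps .
\]
Then no wiring is $c$-dominant with $c>2w/\eps$.
\end{thm}

\begin{remark}
The weights $m_\alpha/2M$ sum to one. So condition (b) is necessary on average, up to the term $2/m_\alpha$ and the sign of $\eps$. To illustrate, take vertex-transitive aggregate graphs of degree $m\to\infty$, with identical clusters, and fix $\eps$. For $w\le\eps$, the best $c$ is $\Omega(w)$ if $q(w)\le(1-\eps)m/2$, and $O(w)$ if $q(w)\ge(1+\eps)m/2$. Dominance is therefore governed by the scale at which a cluster falls into $m/2$ pieces, and not by its algebraic connectivity. We do not claim that (b) is necessary cluster by cluster.
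\end{remark}

\begin{proof}
Take a $c$-dominant wiring, with $c>0$, as the reference wiring. The vectors $f\in\bigoplus Y_\alpha$ with $(I-\Pi)Bf=0$ form a subspace of codimension at most $M-r+1$. Given such an $f$, choose $y$ with $BSUy=-Bf$, and choose the remaining states to give equality in \eqref{eq:kron}. Then $x^TL^Ex=0$, and Lemma~\ref{lem:mean} yields
\[
\sum_\alpha f_\alpha^T\Lambda_\alpha f_\alpha=x^TLx\ge c\,x^T\bar Lx\ge c\|f\|^2 .
\]
Hence at most $M-r+1$ of the eigenvalues of $\bigoplus\Lambda_\alpha$ are smaller than $c$. There are fewer than $2M$ eigenvalues in all, so
\[
\sum_\alpha(q_\alpha(w)-1)\le M-r+1+2Mw/c .
\]
Together with \eqref{eq:foster} and the hypothesis, this gives $1+\eps\le1+2w/c$.
\end{proof}

\subsection{The slow modes}

Let $\rho=\max_\alpha\rho_\alpha$, and define the strictly increasing function
\[
\psi(\theta)=\theta+\max_\alpha\frac2{m_\alpha}q_\alpha\Big(\frac{2\theta}{1+\theta}\Big).
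\]
If each $G_\alpha$ has fewer than $m_\alpha/2$ components, then $\psi(\theta)=1$ has a unique solution $\theta_*\in(0,1)$. When there are no internal links and all $d_i=d\ge3$, it is $\theta_*=(d-2)/d$.

\begin{thm}\label{thm:slow}
Suppose that $\theta_*$ exists, and let $\xi>0$. There is a wiring such that
\[
(\theta_*-\sqrt\rho-3\xi)\,\mu_j\le\sigma_j(L)\le\mu_j
\]
for every $j$ with $\mu_j\le\xi^2\gamma$.
\end{thm}

\begin{proof}
We may assume that $j\ge2$ and that $\eta=\theta_*-\sqrt\rho-\xi$ is positive. Put $\omega=\eta+\sqrt\rho/2<\theta_*$. Then $\chi_\alpha\le\omega+\sqrt\rho/2=\theta_*-\xi$, so the second alternative in \eqref{eq:keycond} holds for every cluster. Adding $\xi x^TLx\ge\eta\xi e^TL^Ie$ to the conclusion of Lemma~\ref{lem:key} gives
\[
(1+\xi)x^TLx\ge\eta\,y^T\tL y+\eta\xi\,e^T(L^I+\Delta)e .
\]
By Lemma~\ref{lem:rate}, $\sigma_j(L)\ge\eta\mu_j/(1+\xi)^2\ge(\eta-2\xi)\mu_j$.
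\end{proof}

\section{Examples}

\subsection{Small Clusters}

\emph{A random wiring does not suffice.} Arrange $r\ge3$ clusters in a ring, with six links between neighbors. Give each cluster four nodes of external degree three and no internal links. Assumption~\ref{as:main} holds with $\eps=w=1/6$, so a $(1/540)$-dominant wiring exists for every $r$.

Now split the ring into $\lfloor r/2\rfloor$ disjoint pairs of neighbors and wire it at random. Each pair contains two nodes joined by three parallel links with a fixed positive probability, independently of the other pairs. The network is therefore disconnected with probability tending to one.

\emph{Edge connectivity cannot replace resistance.} Take a path of single-node clusters with $K$ links between neighbors. Join one more cluster to $2K$ points of the path, spaced $D$ apart and including both ends. Let this cluster consist of two nonadjacent nodes of external degree $K$. The aggregate graph is $K$-edge-connected.

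In any wiring, give these two nodes the states $\pm1$, copy each state to the node's neighbors, and interpolate linearly along the path. Then $x^TLx\le8K^2/D$, while $x^T\bar Lx\ge2K$. So a $c$-dominant wiring has $c\le4K/D$, which is arbitrarily small.

\subsection{Large Clusters}

The hypercube shows that $\theta_*$ cannot be improved.

\begin{thm}\label{thm:cube}
Let $\tG$ be the $n$-dimensional hypercube, and let all $d_i=d$. Let every cluster be the same vertex-transitive graph $H$, with $n/d$ nodes and fewer than $n/2$ components. Then
\[
\Big|\max_{\mathrm{wirings}}\frac{\sigma_2(L)}{\mu_2}-\theta_*\Big|\le\frac6{\sqrt n}.
\]
\end{thm}

\begin{remark}
For fixed $d\ge3$, the best $d$-regular detachment of the hypercube thus has rate $(2d-4+o(1))/n$. If instead $H$ is a cycle and $d=1$, then $q(w)/n\to\sqrt{w/(w+4)}$ and $\theta_*\to1/3$. The best rate is then $(2/3+o(1))/n$, while the standard cube-connected cycles have rate at most $\sigma_2(L_H)\le4\pi^2/n^2$.
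\end{remark}

\begin{proof}
Here $\mu_2=2d/n$, $\gamma=d$ and $\rho<2/n$. Theorem~\ref{thm:slow} with $\xi=\sqrt{2/n}<1$ gives the lower bound.

For the upper bound, fix a wiring with $\sigma=\sigma_2(L)>0$ and put $\lambda=\sigma/\xi$. Let $g(a)$ be the common diagonal entry of $(L_H+aI)^{-1}$, so that $q(w)=nw\,g(dw)$. By the intermediate value theorem there is $w\in(0,1)$ with
\begin{equation}\label{eq:fixed}
w\,g(\lambda+dw)=\frac{1-w}{2-w}=\frac{1-\theta}2,\qquad\text{where }\theta=\frac w{2-w}.
\end{equation}

Fix a node $o$ and unfold the network into a tree of clusters, as follows. Start with a copy of the cluster of $o$. Attach a fresh copy of the appropriate cluster to every external link that has not yet been used, and repeat. The resulting graph covers the network.

Let $Q=(L_H+(\lambda+dw)I)^{-1}$, and write $\one_i$ for the indicator of $i$. Define $u\ge0$ on the cover by $u=Q\one_o$ on the first copy, and by $u=w(2-w)u_iQ\one_j$ on a copy that is entered by a link from $i$ to $j$. By \eqref{eq:fixed}, $u_j=(1-w)u_i$, so this link carries the current $wu_i$. Substitution shows that $(L_{\rm cover}+\lambda I)u=\one_o$.

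For $l\ge1$, let $I_l$ be the total current into the copies at depth $l$, and let $p_l$ be the sum of $\lambda u$ over these copies. Then
\[
I_1=\frac{dw}{\lambda+dw},\qquad p_l=I_l-I_{l+1}=\frac{\lambda(2-w)}{\lambda+dw}I_l .
\]
So $u$ is summable, and $\sum_llp_l=\sum_lI_l=d\theta/\lambda$. Summing $u$ over the fibers of the cover gives $(L+\lambda I)^{-1}\one_o$. The depth of a copy is at least the Hamming distance of its cluster from that of $o$. Hence a step of the stochastic matrix $W=\lambda(L+\lambda I)^{-1}$, from any node, covers a mean Hamming distance of at most $d\theta/\lambda$.

Let $v_1,\dots,v_n\in\{\pm1\}^N$ be the coordinate functions of the hypercube. They are orthogonal to $\one$, so
\[
N\Big(n-\frac{2d\theta}\lambda\Big)\le\sum_av_a^TWv_a\le\frac{nN\lambda}{\lambda+\sigma}.
\]
This rearranges to $\sigma\le(1+\xi)\theta\mu_2$. Since $\theta\le w$ and $\mu_2=d\xi^2$, it follows that $\lambda/(dw)\le2\xi$. By \eqref{eq:fixed},
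\[
\psi(\theta)\le\theta+\frac2nq\Big(w+\frac\lambda d\Big)=\theta+\Big(1+\frac\lambda{dw}\Big)(1-\theta)\le1+2\xi .
\]
As $\psi$ has slope at least one, $\theta\le\theta_*+2\xi$. Thus $\sigma/\mu_2\le\theta_*+3\xi$.
\end{proof}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:matrix}}

A real polynomial $p$ is \emph{stable} if it has no zero with all coordinates in the open upper half-plane. A real point $z$ is \emph{above the roots} of $p$ if $p(u)>0$ for all $u\ge z$. We write $\Phi^i_p=\partial_ip/p$.

Let $\mathcal E_l$ be the $l$th elementary symmetric polynomial. For $s\in[0,\infty)^n$ define
\[
T_s=\sum_{l=0}^nl!\,\mathcal E_l(s)\,\partial^{\,n-l}.
\]
If all $s_l>0$, this is a positive multiple of finite free convolution with $\prod_l(t+1/s_l)$. We use three published facts.
\begin{itemize}
\item[(F1)] If $Z$ is symmetric and all $E_\alpha\succeq0$, then $\det(Z+\sum z_\alpha E_\alpha)$ is stable or zero. The class of polynomials that are stable or zero is closed under setting a variable to a real value \cite{mss2}. For $s>0$, it is also closed under applying $T_s$ in a variable of degree at most $n$ \cite[Prop.~3.4]{lr}.
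\item[(F2)] The exterior powers of the standard representation of a symmetric group are absolutely irreducible \cite[Prop.~3.12]{fh}.
\item[(F3)] Let $Z,X$ be symmetric, and let $\pi$ be a direct sum of independent uniform permutations. Then $\mathbb E\det(tI-Z-\pi X\pi^T)$ is real-rooted, and for some $\pi$ the largest eigenvalue of $Z+\pi X\pi^T$ is at most its largest root \cite[Thms.~3.3, 3.4, Lemma~3.5]{mss4}.
\end{itemize}

\begin{proof}
\emph{Step 1: one derivative.} Fix $\phi>0$. Call a real-rooted univariate polynomial $p$ \emph{good at $t_0$} if its leading coefficient is positive, its roots are less than $t_0$, and $p'(t_0)\le\phi p(t_0)$. We claim that if $p$ is nonconstant and good at $t_0$, then $p'$ is good at $t_0-1/\phi$. This is known \cite{mssf}; here is a short proof.

Degree one is trivial. Otherwise normalize to $t_0=0$, $\phi=1$ and $p=\prod(1+u_kt)$, with $u_k>0$ and $\sum u_k\le1$. All $u_k<1$, so the roots of $p$ and $p'$ are less than $-1$. Put $v_k=u_k/(1-u_k)$ and $V=\sum v_k$. By Cauchy--Schwarz,
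\[
V^2\le\Big(\sum u_k\Big)\sum v_k(1+v_k)\le V+\sum v_k^2 .
\]
At $t=-1$ we therefore have $p''/p=V^2-\sum v_k^2\le V=p'/p$.

\emph{Step 2: one variable.} Let $s\in[0,\infty)^n$ have sum $\phi$, and put $\delta=(n-1)/\phi$. Let $g=\prod_{k=1}^n(t+a_k)$ be good at $0$, and put $g_k=g/(t+a_k)$. We claim that
\begin{equation}\label{eq:uni}
T_sg(t)>0\quad(t\ge-\delta),\qquad a_kT_sg_k(-\delta)\le T_sg(-\delta).
\end{equation}
The second inequality says that $T_s[tg_k](-\delta)\ge0$. So both claims concern the sign of a symmetric multiaffine function of $s$ on a simplex.

Such a function has a minimizer whose nonzero entries are equal, by a classical argument (cf.\ \cite{hoef}). Take a minimizer with the fewest nonzero entries, and suppose that $s_1\ne s_2$ are both nonzero. With $s_1+s_2$ and the other entries fixed, the function has the form $a+bs_1s_2$. Minimality forces $b=0$, and then $s_1$ can be moved to zero, a contradiction.

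We may therefore assume that $s$ has $j\ge1$ entries equal to $\phi/j$ and that the others vanish. Put $\kappa=n-j$. For $\deg p\le n$, Taylor's formula gives
\[
T_sp(t)=j!\,(\phi/j)^j\,p^{(\kappa)}(t+j/\phi).
\]
Let $t_1=-\delta+j/\phi=-(\kappa-1)/\phi$. By Step~1, $g^{(\kappa)}$ is good at $-\kappa/\phi<t_1$, which proves the first claim. If $\kappa=0$, the second claim follows from $t_1g_k(t_1)>0$. If $\kappa\ge1$, note that $g_k$ is good at $0$, so $g_k^{(\kappa-1)}$ is good at $t_1$. Hence
\[
(tg_k)^{(\kappa)}(t_1)=t_1g_k^{(\kappa)}(t_1)+\kappa g_k^{(\kappa-1)}(t_1)\ge g_k^{(\kappa-1)}(t_1)>0 .
\]

\emph{Step 3: several variables.} Let $p$ be stable, of degree $n$ in $z_j$. Let $z$ be above its roots, with $\Phi^j_p(z)\le\phi$. Let $s>0$ have sum $\phi$, and let $\tilde p$ be obtained by applying $T_s$ in $z_j$. We claim that $z-\delta\one_j$ is above the roots of $\tilde p$, and that
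\begin{equation}\label{eq:multi}
\Phi^i_{\tilde p}(z-\delta\one_j)\le\Phi^i_p(z)\qquad(i\ne j).
\end{equation}

For $u\ge z$, put $g(t)=p(u+t\one_j)$ and $h(t)=\partial_ip(u+t\one_j)$. By (F1), the roots $-a_k$ of $g$ are real, and they are negative. The same is true in every coordinate direction, so all $\Phi^i_p$ are nonnegative on the orthant $u\ge z$.

Stability gives $\operatorname{Im}\Phi^i_p\le0$ on the product of upper half-planes. By continuity, $\operatorname{Im}(h/g)\le0$ when $\operatorname{Im}t>0$. A real rational function with this property has simple poles with positive residues, and an affine polynomial part with nonpositive slope. The slope is zero here, since $h/g\ge0$ on $[0,\infty)$. Thus
\begin{equation}\label{eq:pf}
\frac{h(t)}{g(t)}=b_0+\sum_k\frac{b_k}{t+a_k},\qquad b_k\ge0 .
\end{equation}

This argument applies to all pairs $i,j$, so each $\Phi^i_p$ is nonincreasing in each coordinate on the orthant. In particular $\log p$ is Lipschitz there. It follows that the degree of $g$ is the same for all $u\ge z$, and hence equals $n$. Moreover $\Phi^j_p(u)\le\phi$, so $g$ is good at $0$.

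The first part of \eqref{eq:uni} now gives $\tilde p(u-\delta\one_j)>0$ for all $u\ge z$. For $u=z$, the second part and \eqref{eq:pf} give
\[
\frac{T_sh(-\delta)}{T_sg(-\delta)}=b_0+\sum_kb_k\frac{T_sg_k(-\delta)}{T_sg(-\delta)}\le b_0+\sum_k\frac{b_k}{a_k}=\Phi^i_p(z),
\]
which is \eqref{eq:multi}.

\emph{Step 4: averaging over permutations.} Scaling $X_\alpha$ down only strengthens the conclusion. We may thus assume that the vector $s_\alpha$ of eigenvalues of $(X_\alpha|_{F_\alpha})^{-1}$ has sum exactly $\phi_\alpha$. Put $n_\alpha=m_\alpha-1$ and $\delta_\alpha=(m_\alpha-2)/\phi_\alpha$.

We average as in \cite{hps}. For invertible $Z$,
\[
\det(Z+X)=\det Z\sum_k\tr(\wedge^kZ^{-1}\cdot\wedge^kX).
\]
By (F2) and Schur's lemma, the mean of $\wedge^k(\pi X_\alpha\pi^T)$ is $\binom{n_\alpha}k^{-1}\mathcal E_k(1/s_\alpha)\wedge^kE_\alpha$. Comparing with the same expansion for $X=z_\alpha E_\alpha$ gives
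\[
\mathbb E\det(Z+\pi X_\alpha\pi^T)=\frac{\det(X_\alpha|_{F_\alpha})}{n_\alpha!}\;T_{s_\alpha}\det(Z+z_\alpha E_\alpha)\Big|_{z_\alpha=0}.
\]
By continuity this holds for every $Z$.

Fix $t\ge0$ and let $p(z)=\det(tI+A+\sum_{\alpha\in\mathcal A}z_\alpha E_\alpha)$. This polynomial is stable and has degree $n_\alpha$ in $z_\alpha$. The origin is above its roots, and $\Phi^\alpha_p(0)=\tr(E_\alpha(tI+A)^{-1})\le\phi_\alpha$. Each $T_{s_\alpha}$ is injective, so it preserves the degrees in the other variables. We can therefore apply Step~3 once for each $\alpha\in\mathcal A$. It shows that $(\prod_\alpha T_{s_\alpha})p$ is positive at $(-\delta_\alpha)_\alpha$. By independence of the blocks of $\pi$, this means that
\[
\mathbb E\det\Big(tI+A-\sum_\alpha\delta_\alpha E_\alpha+\sum_\alpha\pi X_\alpha\pi^T\Big)>0\qquad(t\ge0).
\]
The lemma follows from (F3), with $Z=\sum\delta_\alpha E_\alpha-A$ and $X=-\sum X_\alpha$.
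\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}

\begin{proof}
\emph{Step 1: eliminating the slow variable.} The matrices
\[
J_0=I-\tfrac12B^TB,\qquad J_1=\tfrac12B^T(I-\Pi)B,\qquad J_2=\tfrac12B^T\Pi B
\]
are orthogonal projections that sum to $I$. Put $\tau=2\omega/(1-\omega)$ and $\tau_0=2\eta/(1-\eta)<\tau$, and let
\[
A=\tau J_0+(\tau+2)J_1+(\tau-\tau_0)J_2\succ0 .
\]
All vectors $u,v$ satisfy $\|u+v\|^2\ge\eta\|u\|^2-\frac\eta{1-\eta}\|v\|^2$. Take $u=BSUy$ and $v=\Pi B\pi f$. By \eqref{eq:split}, every wiring satisfies
\begin{equation}\label{eq:square}
x^TL^Ex=\|u+v\|^2+\|(I-\Pi)B\pi f\|^2\ge\eta\,y^T\tL y+(\pi f)^TA(\pi f)-\tau\|f\|^2 .
\end{equation}

\emph{Step 2: the block traces.} Fix a cluster and omit its index from $m,\rho,\chi,q$. At an end of the link $\ell$, the diagonal entries of $J_0,J_1,J_2$ are $1/2$, $(1-R_\ell)/2$ and $R_\ell/2$. Let $a$ be the indicator of the ends at $\alpha$, scaled to unit length. Then $Ba$ lies in the range of $\Pi$, and $\|Ba\|=1$ because $\tG$ has no loops. Subtracting the contribution of $a$ from the diagonal sums gives
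\[
\tr(E_\alpha J_0)=\frac{m-1}2,\qquad\tr(E_\alpha J_1)=\frac{m(1-\rho)}2,\qquad\tr(E_\alpha J_2)=\frac{m\rho-1}2 .
\]
We have $\tau/(\tau+2)=\omega$ and $\tau/(\tau-\tau_0)=\omega+\omega(1-\omega)/(\omega-\eta)\ge1$. Therefore
\[
\tr(E_\alpha A^{-1})=\frac1{2\tau}\Big(m(1+\chi)-1-\frac\tau{\tau-\tau_0}\Big)\le\phi_\alpha:=\frac{m(1+\chi)-2}{2\tau}.
\]

\emph{Step 3: the cluster matrices.} Let $\mathcal A$ be the set of clusters that satisfy the second alternative in \eqref{eq:keycond}. For $\alpha\in\mathcal A$ we have $m\ge3$ and $\omega\le\chi<1$, so $0<\phi_\alpha<m/\tau$. Put
\[
w_0=\frac{2\omega}{1+\omega},\qquad b=\frac{\tau\xi}2,\qquad w_\alpha=\frac{m-2}{\phi_\alpha}-\tau-b .
\]
Then
\[
w_\alpha\phi_\alpha=\frac{m(1-\chi)}2-1-b\phi_\alpha>\frac{m(1-\chi-\xi)}2-1\ge q(w_0)-1\ge0 .
\]
Also $(m-2)/\phi_\alpha\le2\tau/(1+\chi)$, so $w_\alpha\le\tau(1-\omega)/(1+\omega)=w_0$. Since $q$ is nondecreasing,
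\[
\tr(\Lambda_\alpha+w_\alpha I)^{-1}=\frac{q(w_\alpha)-1}{w_\alpha}<\phi_\alpha .
\]
Let $X_\alpha$ equal $\Lambda_\alpha+w_\alpha I$ on $Y_\alpha$, and a large multiple of the identity on the orthogonal complement of $Y_\alpha$ in $F_\alpha$. The hypotheses of Lemma~\ref{lem:matrix} then hold.

\emph{Step 4: conclusion.} Take $\pi$ from Lemma~\ref{lem:matrix} and evaluate its inequality at $\pi f$. The terms in $w_\alpha$ cancel, leaving
\[
(\pi f)^TA(\pi f)+\sum_{\alpha\in\mathcal A}f_\alpha^T\Lambda_\alpha f_\alpha\ge(\tau+b)\sum_{\alpha\in\mathcal A}\|f_\alpha\|^2 .
\]
For $\alpha\notin\mathcal A$ we have $\nu_{\alpha,2}\ge3\tau/2\ge\tau+b$, so both sums may be extended to all clusters. With \eqref{eq:kron} and \eqref{eq:square}, this gives
\[
x^TLx\ge\eta\,y^T\tL y+b\|f\|^2 .
\]
Finally, $b\ge\omega\xi$ and $\|f\|^2=e^T\Delta e$.
\end{proof}

\end{document}
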